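# Sparse Recovery Beyond γ < 1: Rescaled IRLS and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for $\ell_1$ minimization and for iteratively reweighted least squares (IRLS) rest on the null space property with a constant $\gamma<1$. Aravkin, Burke and He gave an IRLS algorithm that covers this whole range. Stable recovery is possible in principle for every finite $\gamma$, but the decoder that achieves it is combinatorial, and for each $\gamma>1$ basis pursuit can miss a vector with a single nonzero component.

We show that rescaling the columns removes the restriction on $\gamma$, and we determine the price. Suppose a matrix with $N$ columns has the null space property of order $L$ for some finite $\gamma$, and let $j$ be the least integer with $(1+1/\gamma)^j>2$. Then one bounded diagonal scaling makes basis pursuit and IRLS recover every vector with at most $cN(L/N)^j$ nonzero components. A family of examples shows that no separable convex penalty achieves a better exponent, except possibly at the transition points $\gamma=1,\ 1+\sqrt2,\ 3.847\ldots$, and so on. In particular, a matrix that admits any stable decoder at linear sparsity admits a linear programming decoder at linear sparsity. We also give two efficient procedures for computing scalings.

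## I. Introduction

Let $\Phi\in\mathbb R^{\ell\times N}$, and suppose we observe $y=\Phi x^*$, where $x^*$ is $K$-sparse, that is, it has at most $K$ nonzero components. The standard way to look for $x^*$ in the solution set $\Phi^{-1}(y)$ is basis pursuit,
$$\min_{x\in\Phi^{-1}(y)}\|x\|_1. \tag{BP}$$
Its success is governed by the null space property (NSP). The matrix $\Phi$ has the NSP of order $L$ for $\gamma>0$ if $\|h_S\|_1\le\gamma\|h_{S^c}\|_1$ whenever $\Phi h=0$ and $|S|\le L$. Here $h_S$ agrees with $h$ on $S$ and vanishes elsewhere.

If $\gamma<1$, then BP recovers every $L$-sparse vector, and IRLS can be used to solve it. Daubechies, DeVore, Fornasier and Güntürk [5] proved that their IRLS method recovers vectors of sparsity below $L-2\gamma/(1-\gamma)$. Aravkin, Burke and He [1] showed that it can fail at sparsity $L$, and they changed the smoothing update so as to cover all sparsities up to $L$ and all $\gamma<1$. Global linear rates came later, in [9] for $\gamma<1/2$ and in [14], [8] for robust regression and low-rank recovery.

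For BP itself, nothing can be guaranteed once $\gamma>1$. Let $\operatorname{Null}(\Phi)$ be spanned by $(N,-1,\dots,-1)$. The NSP for $\gamma$ then holds for all orders $L\le N(\gamma-1)/(\gamma+1)$, and yet BP does not recover the first coordinate vector.

The restriction $\gamma<1$ is nevertheless not intrinsic to the recovery problem. Let $\sigma_K(x)$ be the $\ell_1$ distance from $x$ to the $K$-sparse vectors. Cohen, Dahmen and DeVore [4] showed that a decoder $\Delta$ with
$$\|x-\Delta(\Phi x)\|_1\le C_0\,\sigma_K(x)\qquad\forall\,x\in\mathbb R^N \tag{1.1}$$
exists, for some $C_0$, exactly when $\Phi$ has the NSP of order $2K$ for some finite $\gamma$. The best $C_0$ is within a factor of two of $1+\gamma$. Their decoder minimizes the nonconvex function $\sigma_K$ over $\Phi^{-1}(y)$. One would like to know how much of its power can be had from $\ell_1$ minimization and IRLS.

We answer this question for the scaled problem
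$$\min_{x\in\Phi^{-1}(y)}\|Dx\|_1,\qquad D=\operatorname{diag}(d), \tag{BP$_d$}$$
where $d\in\mathbb R^N_{++}$ may depend on $\Phi$ but not on $y$. Let $K^*(N,L,\gamma)$ be the largest $K$ such that every matrix with $N$ columns and the NSP of order $L$ for $\gamma$ admits a $d$ for which BP$_d$ recovers all $K$-sparse vectors. Set
$$\gamma_j:=\frac1{2^{1/j}-1},\qquad\text{so that}\quad\gamma_1=1,\quad\gamma_2=1+\sqrt2,\quad\gamma_3=3.847\ldots$$
Our main result is that, for $j\ge2$, $\gamma_{j-1}<\gamma<\gamma_j$ and $1\le L\le N/2$,
$$\Big\lfloor c\,N\Big(\frac LN\Big)^j\Big\rfloor\ \le\ K^*(N,L,\gamma)\ \le\ C\max\Big\{N\Big(\frac LN\Big)^j,\ \log N\Big\}, \tag{1.2}$$
where $c,C>0$ depend only on $\gamma$. Thus $\gamma=1$ is the first of infinitely many transitions, at which the guaranteed sparsity drops from $L$ to $L^2/N$, then to $L^3/N^2$, and so on. The lower bound comes with the stability estimate (1.1) and is attained by IRLS. The upper bound holds for all separable convex penalties. When $L$ is proportional to $N$, as in error correction by $\ell_1$ regression [2], only a constant factor is lost, whatever the value of $\gamma$.

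Weighted $\ell_1$ penalties have a long history. In [3] the weights are adapted to $y$. Juditsky and Nemirovski [6] choose column scalings to optimize a verifiable sufficient condition for recovery. Kelner, Koehler, Meka and Rohatgi [7] compute scalings for the Lasso under structural assumptions on the covariates.

The closest precedent for our method lies in Banach space theory. Rosenthal [16] and Maurey [12] showed that a subspace of $L_1$ in which random sums cancel lies in some $L_p$, $p>1$, after a change of density. Pisier [15] showed that such cancellation improves under iteration. We borrow the use of random signs and of a minimax argument from this theory. These results can be made to yield a lower bound as in (1.2) with an unspecified exponent, although we have not seen that consequence drawn. To our knowledge the exact exponent, the thresholds $\gamma_j$ and the matching examples are new.

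Section II states the rescaled algorithm. Section III proves the existence of the scaling and deduces convergence and stability. Section IV constructs the examples of failure, and Section V treats the computation of the scaling.

## II. The Rescaled IRLS Algorithm

The algorithm is that of [1], applied to the matrix $\Phi D^{-1}$ in the variable $Dx$. The scaling $d$ is fixed before $y$ is seen. The parameter $\gamma'$ is the null space constant of $\Phi D^{-1}$, which will be less than one even though that of $\Phi$ need not be.

> **Algorithm 1** (Rescaled IRLS).
> **Input:** $d\in\mathbb R^N_{++}$, $K$, $\gamma'\in(0,1)$, $\eta\in(0,1)$ and $x^0\in\Phi^{-1}(y)$. Set $\epsilon_0=1$.
> For $k=0,1,\dots$
> 1. $w_i^k\leftarrow d_i^2\big((d_ix_i^k)^2+\epsilon_k^2\big)^{-1/2}$ for $i=1,\dots,N$.
> 2. $x^{k+1}\leftarrow\operatorname{argmin}\{\sum_iw_i^kx_i^2 : x\in\Phi^{-1}(y)\}$.
> 3. $\epsilon_{k+1}\leftarrow\min\{\epsilon_k,\ \eta(1-\gamma')\sigma_K(Dx^{k+1})/N\}$.
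> 4. If $\epsilon_{k+1}=0$, stop and return $x^{k+1}$.

If $\operatorname{Null}(\Phi)=\operatorname{rge}(A)$ and $\Phi b=-y$, then BP$_d$ is the regression problem $\min_z\|D(Az-b)\|_1$. All of our results may therefore also be read as statements about row weights in $\ell_1$ regression.

## III. Convergence

We write $[N]:=\{1,\dots,N\}$. A *random sign* is uniform on $\{-1,1\}$, and logarithms are natural.

**Assumption III.1 (NSP with an arbitrary constant).** The matrix $\Phi$ has the NSP of order $L\in[N]$ for some $\gamma\in(0,\infty)$. Equivalently, with $a:=\gamma/(1+\gamma)$,
$$\|h_S\|_1\le a\|h\|_1\qquad\forall\,h\in\operatorname{Null}(\Phi),\ |S|\le L. \tag{3.1}$$

Our aim is to replace $a$ in (3.1) by nearly $a^j$, on sets whose density is of order $(L/N)^j$. Once the constant is below $1/2$, the following known results apply.

**Lemma III.2 (The case $\gamma'<1$).** Let $\Psi$ have the NSP of order $K$ for $\gamma'\in(0,1)$.

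1. [17, Theorem 4.12] For every $v$, each $\ell_1$ minimizer $\hat v$ over $\Psi^{-1}(\Psi v)$ satisfies $\|v-\hat v\|_1\le2\frac{1+\gamma'}{1-\gamma'}\sigma_K(v)$.
2. [1, Theorems III.5 and III.6] If $v$ is $K$-sparse, then Algorithm 1 with matrix $\Psi$, data $\Psi v$ and $D=I$ converges to $v$, and the convergence is locally linear.

The next inequality is used both here and in Section IV.

**Lemma III.3 (Overlap).** For real $v_1,\dots,v_J$ and any $I\subseteq[J]$,
$$\Big|\sum_{l=1}^Jv_l\Big|\ \ge\ \sum_{l\in I}\Big(|v_l|-\sum_{l'\ne l}|v_{l'}|\Big).$$

*Proof.* Each term on the right is at most the left-hand side, and at most one term is positive. ∎

The main step concerns a random null vector. When independent copies are added with random signs, small entries cancel and large entries survive. The sum must still satisfy the NSP. This forces the original vector to carry mass at a whole sequence of scales, which leaves little mass for its largest entries.

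**Lemma III.4 (Decay across scales).** Let Assumption III.1 hold, let $j\ge1$ and $0<\xi\le1/2$, and let
$$K\le N\rho^j,\qquad\text{where }\ \rho:=\frac{\xi^3L}{2N}.$$
Let $(h,T)$ be a random pair taking finitely many values, with $h\in\operatorname{Null}(\Phi)$, $\|h\|_1=1$ and $|T|\le K$. Then there is a nonrandom set $B$ with $|B|=\lfloor L/2\rfloor$ such that
$$\mathbb E\|h_{T\setminus B}\|_1\le a^j\,\mathbb E\|h_{B^c}\|_1+(3j-2)\xi .$$

*Proof.* Let $B$ consist of the $\lfloor L/2\rfloor$ indices with the largest values of $\mathbb E|h_i|$. These $N$ values sum to one, so
$$\mathbb E|h_i|\le 2/L\qquad\forall\,i\notin B. \tag{3.2}$$
If $v\in\operatorname{Null}(\Phi)$, $S\subseteq B^c$ and $|S|\le L/2$, then the NSP for the set $S\cup B$ gives $\|v_S\|_1\le\gamma\|v_{(S\cup B)^c}\|_1$. That is,
$$\|v_S\|_1\le a\|v_{B^c}\|_1. \tag{3.3}$$
Set $g:=h_{B^c}$ and
$$m(t):=\mathbb E\sum_i|g_i|\,\mathbf 1\{|g_i|>t\},\qquad t\ge0 .$$
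For $t>0$, at most $1/t$ entries of $g$ exceed $t$ in magnitude. Hence, with $t_1:=1/(\xi L)$, inequality (3.3) gives
$$m(t_1)\le a\,m(0). \tag{3.4}$$

We claim that
$$m(t)\le a\,m(\rho t)+3\xi\qquad\forall\,t\ge t_1. \tag{3.5}$$
Fix such a $t$ and set $J:=\lfloor\xi Lt\rfloor\ge\xi Lt/2$. Let $g^1,\dots,g^J$ be independent copies of $g$, and let $s_1,\dots,s_J$ be independent random signs, independent of the copies. Define
$$F:=\sum_ls_lg^l,\qquad S_l:=\{i:|g_i^l|>t\},\qquad S:=\bigcup_lS_l .$$
The vector $F$ is the restriction of a null vector to $B^c$, and $|S|\le J/t\le L/2$. By (3.3),
$$\|F_S\|_1\le a\|F\|_1. \tag{3.6}$$

To bound the left side of (3.6), apply Lemma III.3 at each $i\in S$ with $I=\{l:i\in S_l\}$. For $l\ne l'$, independence and (3.2) give $\mathbb E\sum_{i\in S_l}|g_i^{l'}|\le2/(Lt)$. Therefore
$$\mathbb E\|F_S\|_1\ge Jm(t)-\frac{2J^2}{Lt}\ge J\big(m(t)-2\xi\big). \tag{3.7}$$

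To bound the right side, let $q^l$ be the part of $g^l$ formed by its entries of magnitude at most $\rho t$. Then $\|q^l\|_2^2\le\rho t$, and so
$$\mathbb E\Big\|\sum_ls_lq^l\Big\|_1\le\sqrt N\Big(\sum_l\mathbb E\|q^l\|_2^2\Big)^{1/2}\le\sqrt{NJ\rho t}\le\xi J,$$
because $N\rho t=\xi^3Lt/2\le\xi^2J$. The triangle inequality for the remaining entries yields
$$\mathbb E\|F\|_1\le J\big(m(\rho t)+\xi\big). \tag{3.8}$$
Combining (3.6), (3.7) and (3.8) proves (3.5).

Finally, let $t_j:=t_1\rho^{1-j}$. Applying (3.5) $j-1$ times and then (3.4), we get $m(t_j)\le a^jm(0)+3(j-1)\xi$. Since $\mathbb E\|g_T\|_1\le m(t_j)+Kt_j$ and $Kt_j\le N\rho t_1\le\xi$, the lemma follows. ∎

The set $B$ depends on the distribution of $(h,T)$. The minimax theorem replaces it by one scaling that works for all null vectors.

**Theorem III.5 (Rescaling).** Let Assumption III.1 hold. Let $j\ge1$ and $\theta\in(a^j,1)$, and let
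$$\xi:=\frac{(\theta-a^j)(1-a)}{3j},\qquad K\le N\Big(\frac{\xi^3L}{2N}\Big)^j. \tag{3.9}$$
Then there is a $d\in[\xi,1]^N$ with $\sum_i(1-d_i)\le L/2$ such that, for all $h\in\operatorname{Null}(\Phi)$ and $|T|\le K$,
$$\|Dh_T\|_1\le\theta\|Dh\|_1-\xi\|h\|_1, \tag{3.10}$$
$$\|Dh\|_1\ge(1-a)\|h\|_1. \tag{3.11}$$
In particular, $\Phi D^{-1}$ has the NSP of order $K$ for $\gamma':=\theta/(1-\theta)$.

*Proof.* We may assume that $\operatorname{Null}(\Phi)\ne\{0\}$. Let
$$\mathcal D:=\Big\{d\in[0,1]^N:\sum_i(1-d_i)\le\lfloor L/2\rfloor\Big\}.$$
Let $\mathcal P$ be the convex hull of the vectors $\big((a^j-\mathbf 1_T(i))|h_i|\big)_{i\in[N]}$, where $h\in\operatorname{Null}(\Phi)$, $\|h\|_1=1$ and $|T|\le K$. Both sets are compact and convex.

Each $p\in\mathcal P$ is a finite mixture of these vectors. So Lemma III.4 provides a point $\mathbf 1_{B^c}\in\mathcal D$ with $\langle\mathbf 1_{B^c},p\rangle\ge-(3j-2)\xi$. By the minimax theorem, a single $d^0\in\mathcal D$ satisfies $\langle d^0,p\rangle\ge-(3j-2)\xi$ for all $p\in\mathcal P$.

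Set $d_i:=\max\{d_i^0,\xi\}$. Then $d\in\mathcal D$ and $0\le d_i-d_i^0\le\xi$. Hence, for all $h\in\operatorname{Null}(\Phi)$ and $|T|\le K$,
$$\|Dh_T\|_1\le a^j\|Dh\|_1+(3j-1)\xi\|h\|_1. \tag{3.12}$$
Since $d\in\mathcal D$, the sum $\sum_i(1-d_i)|h_i|$ is at most the sum of the $\lfloor L/2\rfloor$ largest $|h_i|$, which is at most $a\|h\|_1$. This proves (3.11). It follows that $(\theta-a^j)\|Dh\|_1\ge3j\xi\|h\|_1$, which with (3.12) gives (3.10). The last assertion holds because $\operatorname{Null}(\Phi D^{-1})=D\operatorname{Null}(\Phi)$. ∎

Observe that $a^j<1/2$ if and only if $\gamma<\gamma_j$.

**Theorem III.6 (Convergence of Algorithm 1).** Let Assumption III.1 hold with $\gamma<\gamma_j$. Choose $\theta\in(a^j,1/2)$, and let $K$, $d$ and $\gamma'$ be as in Theorem III.5.

1. If $y=\Phi x^*$ with $x^*$ $K$-sparse, then $x^*$ is the unique solution of BP$_d$. Algorithm 1 converges to $x^*$ from every $x^0\in\Phi^{-1}(y)$, and the convergence is locally linear.
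2. If $y=\Phi x$ with $x\in\mathbb R^N$ arbitrary, then every solution $\hat x$ of BP$_d$ satisfies
$$\|x-\hat x\|_1\le\frac{2(1+\gamma)}{1-2\theta}\,\sigma_K(x).$$

*Proof.* Apply Lemma III.2 to $\Psi=\Phi D^{-1}$. Its first part and (3.11) give
$$\|x-\hat x\|_1\le(1+\gamma)\|D(x-\hat x)\|_1\le\frac{2(1+\gamma)}{1-2\theta}\,\sigma_K(Dx).$$
Since $d_i\le1$, we have $\sigma_K(Dx)\le\sigma_K(x)$. This proves part 2 and the uniqueness in part 1. The vectors $Dx^k$ are the iterates of the unscaled algorithm for $\Psi$, so the second part of the lemma gives the convergence. ∎

At linear sparsity, BP$_d$ therefore matches every decoder up to constants.

**Corollary III.7 (Universality of scaled basis pursuit).** For all $C_0>1$ and $\delta\in(0,1)$ there is a $c>0$ with the following property. Let $\delta N\le L\le N$, and suppose that some map $\Delta$ satisfies $\|x-\Delta(\Phi x)\|_1\le C_0\sigma_L(x)$ for all $x$. Then there is a $d\in[c,1]^N$ such that, for all $x$, every solution $\hat x$ of BP$_d$ with $y=\Phi x$ satisfies
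$$\|x-\hat x\|_1\le4C_0\,\sigma_{\lfloor cN\rfloor}(x).$$

*Proof.* Taking $x=0$ shows that $\Delta(0)=0$. Hence $\|h\|_1\le C_0\sigma_L(h)$ on $\operatorname{Null}(\Phi)$, which is Assumption III.1 with $\gamma=C_0-1$. Apply Theorem III.6 with $\theta=1/4$ and the least $j$ such that $a^j<1/4$, and take $c=(\xi^3\delta/2)^j$. ∎

## IV. Failure of Separable Convex Penalties

We now show that the exponent $j$ cannot be lowered. As in [1], we describe $\Phi$ through a matrix $A$ with $\operatorname{rge}(A)=\operatorname{Null}(\Phi)$. Each column of $A$ spreads its mass over $j$ scales, in the proportions that make (3.5) nearly an equality.

Fix $j\ge2$ and $\gamma>\gamma_{j-1}$, and choose $\alpha\in(0,a)$ with $\alpha^{j-1}>1/2$. Define $c_0,\dots,c_{j-1}>0$ by
$$c_0+\dots+c_l=\alpha^{j-1-l},\qquad0\le l\le j-1. \tag{4.1}$$
These numbers sum to one, and $c_0>1/2$. Set $c_*:=\min_lc_l$ and $\zeta:=(a-\alpha)/12$. Given $1\le L\le N/2$, set
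$$K_0:=\lceil256\,\zeta^{-2}\log(2N)\rceil,\qquad R_0:=\min\Big\{\frac{c_*\zeta^4N}{2L},\Big(\frac N{K_0}\Big)^{1/j}\Big\},\qquad R:=\lfloor R_0\rfloor .$$
Assume for now that $R\ge1/c_*$, and put
$$n:=R^j,\qquad K:=\lfloor N/n\rfloor\ge K_0,\qquad N':=nK\ge N/2 .$$

For each level $l=0,\dots,j-1$, take $R^l$ *atoms* of height $\beta_l:=c_lR^{-l}$. The heights of all the atoms sum to one, and
$$(c_*/R)\,\beta_l\le\beta_{l+1}\le\beta_l. \tag{4.2}$$
Write $l(r)$ for the level of atom $r$. Give each atom a random sign $s_r$ and a uniformly random index $i_r\in[n]$, all independent, and set
$$b:=\sum_rs_r\beta_{l(r)}e_{i_r}\in\mathbb R^n .$$

Partition $[N']$ into sets $T_1,\dots,T_n$ of size $K$. Let $A\in\mathbb R^{N\times n}$ have independent rows. For $p\in T_i$, row $p$ is distributed as $b$ conditioned on the atom of level $0$ having index $i$. Rows $p>N'$ are zero. Since $c_0>1/2$, every realization satisfies
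$$|A_{pi}|>\sum_{i'\ne i}|A_{pi'}|\qquad\forall\,p\in T_i. \tag{4.3}$$
This inequality will defeat every separable convex penalty. The work lies in verifying the NSP, which we do first in expectation.

**Lemma IV.1 (Tail bound).** Let $\|z\|_1=n$, $f:=\langle b,z\rangle$ and $\tau:=R/(c_*\zeta^3)$. Then $\mathbb E|f|\ge1/2$ and
$$\mathbb E\,(|f|-\tau)_+\le\alpha\,\mathbb E|f|+3\zeta .$$

*Proof.* Set $Y_r:=\beta_{l(r)}|z_{i_r}|$. Absorbing the sign of $z_{i_r}$ into $s_r$, we may write $f=\sum_rs_rY_r$ with all the variables independent. We have $\sum_r\mathbb EY_r=1$, so $\mathbb E|f|\le1$. Jensen's inequality over the signs of the atoms of positive level gives $\mathbb E|f|\ge c_0>1/2$.

Let $u:=1/\zeta$, and write
$$M:=\sum_r\mathbb E\,Y_r\mathbf 1\{Y_r>u\}=\sum_{i=1}^nM_i,\qquad M_i:=\frac{|z_i|}n\sum_{l:\ \beta_l|z_i|>u}c_l .$$
By Lemma III.3 with $I=\{r:Y_r>u\}$, independence and Markov's inequality,
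$$\mathbb E|f|\ge M-\sum_r\mathbb P(Y_r>u)\ge M-\zeta. \tag{4.4}$$

Let $E$ be the event $|f|>\tau$, so that $\mathbb P(E)\le1/\tau$, and let $U:=uR/c_*$. We bound $\mathbb E|f|\mathbf 1_E$ by splitting the terms of $f$ at $U$. The sum $\sum_rs_rY_r\mathbf 1\{Y_r\le U\}$ has second moment at most $U$. By the Cauchy–Schwarz inequality, it contributes at most $\sqrt{U/\tau}=\zeta$. The other terms contribute at most $\sum_iH_i$, where
$$H_i:=\mathbb E\Big[\mathbf 1_E\sum_{r:\ i_r=i}Y_r\mathbf 1\{Y_r>U\}\Big].$$

We claim that $H_i\le\alpha M_i+\zeta|z_i|/n$. If no level satisfies $\beta_l|z_i|>U$, then $H_i=0$. Otherwise let $l$ be the last level that does.

If $l\le j-2$, then $\beta_{l+1}|z_i|>u$ by (4.2). So (4.1) gives
$$H_i\le\frac{|z_i|}n(c_0+\dots+c_l)=\alpha\,\frac{|z_i|}n(c_0+\dots+c_{l+1})\le\alpha M_i .$$

If $l=j-1$, then $M_i=|z_i|/n$, and the levels $0,\dots,j-2$ contribute at most $\alpha M_i$. The number $X$ of atoms of level $j-1$ with index $i$ is binomial with mean $1/R$, so $\mathbb EX^2\le2/R$. These atoms contribute
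$$\beta_{j-1}|z_i|\,\mathbb E X\mathbf 1_E\le R^{1-j}|z_i|\sqrt{\frac2{R\tau}}=\frac{|z_i|}n\sqrt{2c_*\zeta^3}\le\zeta\,\frac{|z_i|}n .$$

This proves the claim. Summing over $i$ gives $\mathbb E|f|\mathbf 1_E\le\alpha M+2\zeta$, and (4.4) completes the proof. ∎

To pass to a single matrix we use symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12] in the following form. If $b_p$ are independent, bounded, symmetric random vectors, $Z$ is a bounded set, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then
$$\mathbb E\sup_{z\in Z}\Big|\sum_p\big(\varphi(\langle b_p,z\rangle)-\mathbb E\varphi(\langle b_p,z\rangle)\big)\Big|\le4\,\mathbb E\sup_{z\in Z}\Big|\Big\langle\sum_pb_p,z\Big\rangle\Big|. \tag{4.5}$$

**Lemma IV.2 (NSP for the example).** Some realization of $A$ satisfies $\|(Az)_S\|_1\le a\|Az\|_1$ for all $z\in\mathbb R^n$ and $|S|\le L$.

*Proof.* Let $G$ be the sum of the rows of $A$. Each $G_i$ is a sum of independent symmetric variables bounded by one, with total variance $K\sum_r\beta_{l(r)}^2\le K$. Since $\cosh t\le1+t^2$ for $|t|\le1$, we have $\mathbb Ee^{\lambda G_i}\le e^{\lambda^2K}$ for $|\lambda|\le1$. Taking $\lambda=\sqrt{\log(2n)/K}$ gives
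$$\mathbb E\|G\|_\infty\le\lambda^{-1}\log(2n)+\lambda K=2\sqrt{K\log(2n)}.$$
For $\varphi_1(t)=|t|$ and $\varphi_2(t)=(|t|-\tau)_+$, define
$$W_k:=\sup_{\|z\|_1=n}\Big|\frac1{N'}\sum_{p\le N'}\varphi_k((Az)_p)-\mathbb E\varphi_k(\langle b,z\rangle)\Big| .$$
The laws of the first $N'$ rows average to the law of $b$. Hence (4.5) gives
$$\mathbb EW_k\le\frac4K\,\mathbb E\|G\|_\infty\le8\sqrt{\log(2n)/K}\le\zeta/2 .$$
Fix a realization with $W_1+W_2\le\zeta$.

Let $\|z\|_1=n$, $f=\langle b,z\rangle$ and $|S|\le L$. The choice of $R$ gives $L\tau/N'\le\zeta$. By Lemma IV.1,
$$\frac{\|(Az)_S\|_1}{N'}\le\frac{L\tau}{N'}+\frac1{N'}\sum_p\varphi_2((Az)_p)\le\alpha\,\mathbb E|f|+5\zeta .$$
On the other hand, $a\|Az\|_1/N'\ge a\,\mathbb E|f|-\zeta$. The lemma follows because $(a-\alpha)\mathbb E|f|\ge6\zeta$. ∎

**Theorem IV.3 (Failure).** Let $j\ge2$ and $\gamma>\gamma_{j-1}$. There is a $C=C(\gamma,j)$ such that, whenever $1\le L\le N/2$, some matrix $\Phi$ with $N$ columns has the following two properties.

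1. $\Phi$ has the NSP of order $L$ for $\gamma$.
2. For every penalty $P(x)=\sum_p\phi_p(x_p)$ with each $\phi_p:\mathbb R\to\mathbb R$ convex, some $x^*$ with at most $C\max\{N(L/N)^j,\log N\}$ nonzero components is not the unique minimizer of $P$ over $\Phi^{-1}(\Phi x^*)$.

*Proof.* Set $\bar K:=(2/c_*)^jN/R_0^j$. By the definition of $R_0$, we have $\bar K\le C\max\{N(L/N)^j,\log N\}$.

If $R<1/c_*$, then $R_0<2/c_*$, and so $\bar K\ge N$. In this case let $\operatorname{Null}(\Phi)$ be spanned by $(1,\dots,1)$. Property 1 holds since $L\le N/2$ and $\gamma>1$. Property 2 holds since $0$ and $(1,\dots,1)$ have the same measurements.

Otherwise take $A$ from Lemma IV.2 and let $\operatorname{Null}(\Phi)=\operatorname{rge}(A)$. Then property 1 holds, and $K\le\bar K$. Let $h^i$ be the $i$th column of $A$, which is nonzero by (4.3). For $s=\pm1$, the vectors
$$x^{i,s}:=s\,h^i_{T_i}\qquad\text{and}\qquad\tilde x^{i,s}:=-s\,h^i_{T_i^c}$$
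are distinct and have the same measurements, and $x^{i,s}$ is $K$-sparse.

The function $\psi_p(t):=\phi_p(t)+\phi_p(-t)-2\phi_p(0)$ is even and convex, and it vanishes at $0$. It is therefore nondecreasing and superadditive on $[0,\infty)$. By (4.3),
$$\sum_{i,s}\big(P(x^{i,s})-P(\tilde x^{i,s})\big)=\sum_i\sum_{p\in T_i}\Big(\psi_p(|A_{pi}|)-\sum_{i'\ne i}\psi_p(|A_{pi'}|)\Big)\ge0 .$$
Hence $P(\tilde x^{i,s})\le P(x^{i,s})$ for some $(i,s)$, and we take $x^*=x^{i,s}$. ∎

Theorem III.6 and Theorem IV.3, the latter with $\phi_p(t)=d_p|t|$, together prove (1.2).

## V. Computing the Scaling

The scaling in Theorem III.5 is needed only once for each matrix, but the proof does not compute it efficiently. Even evaluating a null space constant is NP-hard [18]. We give two efficient procedures. The first keeps the sparsity (3.9) and learns from solved instances. The second uses only $\Phi$ and covers all signals of a smaller sparsity.

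### A. Learning from examples

The margin in (3.10) permits a perceptron argument [13]. Fix any rule for selecting a solution of BP$_d$.

> **Algorithm 2** (Calibration).
> Set $d=(1,\dots,1)$. For each $K$-sparse training vector $x$, with support $T$:
> 1. Compute the solution $\hat x$ of BP$_d$ with $y=\Phi x$.
> 2. If $\hat x\ne x$, set $h\leftarrow(\hat x-x)/\|\hat x-x\|_1$ and $p_i\leftarrow(\tfrac12-\mathbf 1_T(i))|h_i|$, and replace $d$ by the Euclidean projection of $d+4\xi p$ onto $[\xi,1]^N$.

**Theorem V.1 (Finitely many failures).** Let Assumption III.1 hold with $\gamma<\gamma_j$, and let $\xi$ and $K$ satisfy (3.9) with $\theta=1/2$.

1. On any sequence of $K$-sparse vectors, Algorithm 2 has $\hat x\ne x$ at most $Q:=\lfloor L/(8\xi^2)\rfloor$ times.
2. Let the training vectors be independent samples from any distribution on $K$-sparse vectors, and let $\delta\in(0,1)$. Stop after $q:=\lceil\delta^{-1}\log((Q+1)/\delta)\rceil$ consecutive successes. Then at most $(Q+1)q$ linear programs are solved. With probability at least $1-\delta$, the final $d$ recovers a fresh sample with probability at least $1-\delta$.

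*Proof.* Let $d^*$ be the scaling of Theorem III.5. At a failure, $\|D\hat x\|_1\le\|Dx\|_1$ implies $\|Dh_{T^c}\|_1\le\|Dh_T\|_1$, that is, $\langle d,p\rangle\le0$. By (3.10), $\langle d^*,p\rangle\ge\xi$. Since $\|p\|_2\le1/2$,
$$\|d+4\xi p-d^*\|_2^2\le\|d-d^*\|_2^2-4\xi^2 .$$
The projection does not increase the distance to $d^*$. Initially $\|d-d^*\|_2^2\le\sum_i(1-d_i^*)\le L/2$, and part 1 follows.

For part 2, at most $Q+1$ scalings are tried, each on at most $q$ samples. A scaling whose failure probability exceeds $\delta$ survives $q$ samples with probability at most $e^{-\delta q}\le\delta/(Q+1)$. A union bound completes the proof. ∎

When the signal distribution can be simulated, the training vectors can be generated by the algorithm itself.

### B. A scaling from the matrix alone

For each $i$, one linear program computes
$$\lambda_i:=\max\{h_i: h\in\operatorname{Null}(\Phi),\ \|h\|_1\le1\}.$$
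Quantities of this kind also underlie [6] and [7]. We use the iteration argument of [15] to show that few of them are large.

**Theorem V.2 (A computable scaling).** Let Assumption III.1 hold with $L\ge2$, and let
$$J:=\lceil4(1+\gamma)^2N/L\rceil,\qquad\kappa:=\frac1{2(1+\gamma)\log J},\qquad K\le\frac{(L/2)^\kappa}{16(1+\gamma)} .$$
Let $B$ index the $\lfloor L/2\rfloor$ largest $\lambda_i$. Put $d_i=(1-a)/8$ on $B$ and $d_i=1$ elsewhere. Then $\Phi D^{-1}$ has the NSP of order $K$ for $\gamma'=1/3$, and both conclusions of Theorem III.6 hold with $\theta=1/4$.

*Proof.* Let $\nu:=(1+a)/2$. Every null vector $h$ is the sum of its $L$ largest entries, of $\ell_1$ norm at most $a\|h\|_1$, and a remainder of $\ell_2$ norm at most $\|h\|_1/\sqrt L$. So, for null vectors $h^1,\dots,h^J$ and independent random signs $s_l$,
$$\Big(\mathbb E\Big\|\sum_ls_lh^l\Big\|_1^2\Big)^{1/2}\le a\sum_l\|h^l\|_1+\Big(\frac NL\sum_l\|h^l\|_1^2\Big)^{1/2}\le\nu\Big(J\sum_l\|h^l\|_1^2\Big)^{1/2}.$$
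Given $J^k$ null vectors, divide them into $J$ blocks of equal size. Multiplying each block by a new independent sign does not change the law of the signed sum. Applying the last inequality to the block sums, and using induction on $k$, we obtain
$$\mathbb E\Big\|\sum_ls_lh^l\Big\|_1^2\le\nu^{2k}J^k\sum_l\|h^l\|_1^2. \tag{5.1}$$

Let $k$ be the largest integer with $J^k\le L/2$, and let $I\subseteq B$ have $J^k$ elements. For $i\in I$, let $h^i$ attain $\lambda_i$. By Jensen's inequality, the $i$th component of $\sum_{l\in I}s_lh^l$ has expected magnitude at least $\lambda_i$. Hence (5.1) gives $\sum_{i\in I}\lambda_i\le\nu^kJ^k$. Since $1/2<\nu\le e^{-(1-a)/2}$ and $J^{k+1}>L/2$, it follows that
$$\lambda_i\le\nu^k\le2(L/2)^{-\kappa}\qquad\forall\,i\notin B .$$
For $h\in\operatorname{Null}(\Phi)$ we have $\|Dh\|_1\ge\|h_{B^c}\|_1\ge(1-a)\|h\|_1$, which is (3.11). If $|T|\le K$, then
$$\|Dh_T\|_1\le\Big(\frac{1-a}8+K\nu^k\Big)\|h\|_1\le\frac{1-a}4\|h\|_1\le\frac14\|Dh\|_1 .$$
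The proof of Theorem III.6 now applies unchanged. ∎

For fixed $\gamma$ and $L$ proportional to $N$, this is a deterministic polynomial-time decoder for all vectors of sparsity $N^{\Omega(1)}$.

## VI. Discussion

The interval $\gamma\in(0,1)$ reached in [1] cannot be extended past $1$ for unscaled $\ell_1$ minimization. After one bounded rescaling of the columns, the same IRLS algorithm works for every finite $\gamma$. For $\gamma_{j-1}<\gamma<\gamma_j$ it recovers vectors whose density of nonzero components is of order $(L/N)^j$. No separable convex penalty can guarantee more, provided that $N(L/N)^j\ge\log N$.

Several questions remain.

- We have not optimized the constants in (1.2), and those we obtain are too small for practical use.
- The exponent at the transition points $\gamma=\gamma_j$, $j\ge2$, is not determined.
- We do not know whether a scaling valid for all signals of sparsity (3.9) can be found from $\Phi$ in polynomial time.
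- Theorem IV.3 concerns penalties fixed before $y$ is seen. It does not limit methods that adapt the penalty to $y$, such as those of [3] and the nonconvex IRLS of [5].
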